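# Two-Sided Generalization Bounds for Clustering by Discriminative Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative clustering scores a partition by the generalization error of a classifier trained on it. Yang and Li (2022) use a one-sided bound to replace this score by a weighted kernel cut. We ask when such a cut determines the error. We study the Gaussian kernel classifier, with test points drawn from the kernel density estimate of the labeled data. For any $n$ points in $\mathbb R^d$ and any labeling, consider the largest cut among nonnegative, degree-normalized similarities $\langle\alpha_i,\alpha_j\rangle K_\tau(x_i-x_j)$ with vector weights $\alpha_i$. This is the value of a semidefinite program. We prove that it is at most twice the error at bandwidth $\tau$ and at least $1/224$ of the error at bandwidth $\tau/\kappa$, where $\kappa=10\min\{d,1+\log n\}^{1/4}$. With scalar weights, in product form or in the additive form of Yang and Li, such a guarantee requires $\kappa=\Omega(\sqrt{\log n})$. The proof rests on a dimension-free comparison between the relative entropy of a Gaussian mixture and an optimally reweighted second moment. We do not know whether the exponent $1/4$ can be lowered.

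## 1 Introduction

Similarity-based clustering looks for a partition with little similarity between its parts. Discriminative clustering looks for a partition that a classifier can reproduce on new data (Xu et al., 2004). Clustering by Discriminative Similarity (CDS), due to Yang and Li (2022), connects the two. From an upper bound on the generalization error of a kernel classifier, it derives the graph cut with similarity

$$2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_\tau(x_i-x_j),\qquad K_\tau(x)=e^{-\|x\|^2/2\tau^2}. \tag{1}$$

Here $\alpha$ is a learned probability vector and $0\le\lambda\le2$. Yang and Li obtain the same form from kernel density classification, and they suggest that some information-theoretic quantity is equivalent to their criterion.

An upper bound alone does not justify exchanging one objective for the other, since a partition with small error may have a large bound. The exchange needs inequalities in both directions. These should also hold in high dimension, where CDS is meant to avoid density estimation. This paper proves such inequalities for the Gaussian kernel density model.

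### 1.1 Contributions and Main Results

First, Theorem 4.1 places a learned kernel cut between the true errors at bandwidths $\tau/\kappa$ and $\tau$, up to absolute constant factors, with $\kappa=10\min\{d,1+\log n\}^{1/4}$. It holds for every finite data set, every labeling and every number of classes. The comparison is multiplicative, so it remains informative when the error is very small. The criterion differs from CDS in two ways: each point carries a vector of weights, and the weights *maximize* the cut under a degree constraint.

Second, Theorem 4.3 gives an information-theoretic equivalence with no dependence on $n$ or $d$. The Kullback–Leibler divergence of a finite Gaussian mixture from a single Gaussian is bounded on both sides by a reweighted pairwise sum, at the cost of a factor $9/2$ in the noise variance.

Third, Theorem 4.4 shows that scalar weights in product or additive form cannot achieve the guarantee of Theorem 4.1. For the similarity (1) this happens already on the real line.

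As applications, we obtain one similarity that serves all labelings up to an additive error, a convex method for two clusters, and a spectral lower bound on the error of balanced partitions.

### 1.2 Connection to Related Works

The closest works are Yang and Li (2022) and Yang et al. (2014), which derive pairwise similarities from upper bounds on classification error. Narayanan et al. (2006), Arias-Castro et al. (2012) and García Trillos et al. (2020) relate kernel cuts to boundary measures as $n\to\infty$ in fixed dimension. Jenssen et al. (2006) identify the cosine between two kernel density estimates with a normalized graph cut. Theorem A.1 relates the weighted version of that cosine to classification error.

Doubly stochastic normalization of a kernel (Sinkhorn, 1964; Zass and Shashua, 2006) is a rank-one member of our family of similarities. Its variational description is standard in entropic transport (Feydy et al., 2019). Modifying a prior before taking a second moment is a standard way to prove detection lower bounds (Banks et al., 2018; Perry et al., 2018). Theorem 4.3 supplies a converse for a relative-entropy version of that method. Liu (2025) compares a different Gaussian functional with self-couplings of a prior.

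Our proofs also use stochastic localization (Eldan, 2013) in its Gaussian-channel form (El Alaoui and Montanari, 2022), the moment argument of Khas'minskii (1959), and the idea of combining pairwise tests (Le Cam, 1973; Birgé, 1983).

Section 2 compares our result with existing criteria, and Section 3 defines the model. Section 4 states the bounds and Section 5 applies them. Proofs are in Appendix B.

## 2 Significance over Existing Discriminative and Similarity-Based Criteria

The CDS bound becomes a cut when its margin parameter is at least one. In that range the margin of a point is at most the total weight of its class. For $c$ classes of equal size, the empirical term of the bound is therefore at least $1-1/c$, however well separated the classes are.

The union bound over pairs of points does vanish for well-separated classes. However, it grows without limit when the data are duplicated, while the error stays the same.

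There is also a similarity whose cut is always within a factor two of the error: the average product of the posterior probabilities of two points. It is a $d$-dimensional integral involving the whole density estimate, and it can be approximated by sampling.

**Significance.** Our result is structural. It shows that, up to the stated losses, this integral can be replaced by the kernel matrix and a convex problem over weights. We do not claim a faster way to estimate the error, and we have not optimized the constants.

## 3 Problem Setup

Fix $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, and positive masses $\mu_i$ summing to one. The usual choice is $\mu_i=1/n$. A hypothetical labeling is $\mathcal Y=(y_1,\dots,y_n)\in\{1,\dots,c\}^n$. We write $K_{ij}=K_\tau(x_i-x_j)$, and $G$ denotes a standard Gaussian vector.

Yang and Li leave the joint law of data and labels unspecified. We take it to be the kernel density estimate of the labeled data.

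**Definition 3.1.** Draw $J\sim\mu$, and put $X=x_J+\tau G$ and $Y=y_J$. The unsupervised kernel classifier is

$$f(x)=\arg\max_y\sum_{i:y_i=y}\mu_iK_\tau(x-x_i).$$

Its generalization error is $R_\tau(\mathcal Y)=\Pr[f(X)\ne Y]$.

This classifier is Bayes optimal, so $R_\tau$ is nondecreasing in $\tau$. Let $\mathrm{Gini}_\tau(\mathcal Y)$ be the probability that two independent draws from the posterior of $Y$ given $X$ differ. Every probability vector $p$ satisfies $1-\max_y p_y\le1-\sum_y p_y^2\le2(1-\max_y p_y)$. Hence

$$R_\tau\le\mathrm{Gini}_\tau\le2R_\tau. \tag{2}$$

**Definition 3.2.** A similarity $S$ is *admissible* if $S_{ij}=Q_{ij}K_{ij}$, where $Q$ is positive semidefinite (PSD) with nonnegative entries, and $\sum_jS_{ij}\le\mu_i$ for all $i$. Define

$$\mathrm{Cut}_S(\mathcal Y)=\sum_{i,j}S_{ij}\mathbf 1_{y_i\ne y_j},\qquad B_\tau(\mathcal Y)=\max_{S\text{ admissible}}\mathrm{Cut}_S(\mathcal Y).$$

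Factoring $Q_{ij}=\langle\alpha_i,\alpha_j\rangle$ gives the vector weights. Throughout the paper,

$$D=\min\{d,1+\log n\}.$$

## 4 Generalization Bound for the Kernel Classifier

### 4.1 Two-Sided Generalization Bound

**Theorem 4.1.** Let $\kappa=10D^{1/4}$. For all data, masses, labelings and $\tau>0$,

$$\frac1{224}R_{\tau/\kappa}(\mathcal Y)\le B_\tau(\mathcal Y)\le\mathrm{Gini}_\tau(\mathcal Y)\le2R_\tau(\mathcal Y).$$

In particular, if $\hat{\mathcal Y}$ minimizes $B_\tau$ over any family of labelings, then $R_{\tau/\kappa}(\hat{\mathcal Y})$ is at most $448$ times the minimum of $R_\tau$ over that family.

The dual program has one scalar weight per point. Let $\mathcal C$ be the cone of sums of a PSD matrix and a symmetric entrywise nonnegative matrix. The primal program is strictly feasible at a small multiple of $Q=I+\mathbf 1\mathbf 1^\top$, so semidefinite duality gives

$$B_\tau(\mathcal Y)=\min\Big\{\sum_i\mu_i\beta_i:\ \beta\ge0,\ \big[(\beta_i+\beta_j-2\cdot\mathbf 1_{y_i\ne y_j})K_{ij}\big]\in\mathcal C\Big\}. \tag{3}$$

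The additive expression of (1) thus reappears, now inside a matrix inequality. The next lemma shows that the pointwise losses of any predictor are feasible weights.

**Lemma 4.2.** Let $f_1,\dots,f_n\in\mathbb R^k$, let $g:\mathbb R^d\to\mathbb R^k$ be bounded and measurable, and put $\beta_i=\mathbb E\|g(x_i+\tau G)-f_i\|^2$. Then

$$\big[(\beta_i+\beta_j-\|f_i-f_j\|^2)K_{ij}\big]\in\mathcal C.$$

Consequently every admissible $S$ satisfies

$$\frac12\sum_{i,j}S_{ij}\|f_i-f_j\|^2\le\mathbb E\big\|f_J-\mathbb E[f_J\mid X]\big\|^2. \tag{4}$$

The harder direction of Theorem 4.1 builds a classifier from feasible weights. It uses the following result.

### 4.2 An Equivalent Information-Theoretic Measure

For a probability vector $\pi$ on the data, define

$$\mathcal D_\tau(\pi)=\mathrm{KL}\Big(\sum_i\pi_iN(x_i,\tau^2I)\,\Big\|\,N(0,\tau^2I)\Big),$$

$$\mathcal F_\tau(\pi)=\min_\nu\Big\{\log\sum_{i,j}\nu_i\nu_je^{\langle x_i,x_j\rangle/\tau^2}+2\,\mathrm{KL}(\pi\|\nu)\Big\}.$$

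The minimum is over probability vectors $\nu$. The pairwise sum is the second moment of the likelihood ratio of the mixture with weights $\nu$. The other term is the price of changing the weights.

**Theorem 4.3.** For every finite data set in any dimension, every $\pi$ and every $\tau>0$,

$$2\,\mathcal D_\tau(\pi)\le\mathcal F_\tau(\pi)\le\mathcal D_{\sqrt2\,\tau/3}(\pi).$$

To use this theorem, we reveal a noisy test point gradually and follow the posterior within each class. If the kernel cosine between the classes is small for all weights, then at each moment either the two posterior means are far apart or one posterior is losing variance quickly. The first case distinguishes the classes. The second cannot last long, because there is only a limited amount of variance to lose.

### 4.3 Limits of Scalar Weights

**Theorem 4.4.** Let $m\ge3$ be an integer and let $\kappa\ge1$. For each of the two forms below, there are $n\le2m+2$ points with $\mu_i=1/n$ and a binary labeling $\mathcal Y$ such that every $S_{ij}=Q_{ij}K_{ij}$ of that form, with scalars $\alpha_i\ge0$, satisfies

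$$\mathrm{Cut}_S(\mathcal Y)\le40\exp\Big(-\frac{\sqrt{\log m}}{2\kappa}\Big)R_{\tau/\kappa}(\mathcal Y).$$

1. **Product form:** $Q_{ij}=\alpha_i\alpha_j$ and $\sum_jS_{ij}\le1/n$.
2. **Additive form:** $\alpha_i+\alpha_j\le Q_{ij}\le2(\alpha_i+\alpha_j)$ for $i\ne j$, and $\sum_{j\ne i}S_{ij}\le1/n$. In this case the points lie on a line.

The weights may depend on the labeling. Restricting Definition 3.2 to either form therefore forces $\kappa=\Omega(\sqrt{\log n})$ in any constant-factor guarantee. On the line, Theorem 4.1 has $\kappa=10$.

**Remark 4.5.** Every positive multiple of (1) satisfies the additive condition on $Q$, because $4\alpha_i\alpha_j\le\alpha_i+\alpha_j$ for $i\ne j$ on the simplex. The degree constraint cannot be avoided by a similarity that serves all labelings. If $\mathrm{Cut}_S\le CR_{\tau'}$ for all labelings and some $\tau'$, then isolating point $i$ gives $\sum_{j\ne i}S_{ij}\le C/(2n)$.

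## 5 Application to Data Clustering

The maximizer in Definition 3.2 depends on the labeling. With an additive error, one similarity suffices.

**Theorem 5.1.** For every data set and $\kappa>0$ there is an admissible $\bar S$, with row sums exactly $\mu_i$, such that all labelings satisfy

$$R_{\tau/\kappa}(\mathcal Y)-\frac{13\sqrt D}{\kappa^2}\le\mathrm{Cut}_{\bar S}(\mathcal Y)\le2R_\tau(\mathcal Y).$$

The matrix in (3) is jointly linear in the weights and the indicators $\mathbf 1_{y_i\ne y_j}$. We can therefore optimize the weights and a relaxed labeling in one convex program.

**Algorithm 1 (two clusters).**

1. Minimize $\frac1n\sum_i\beta_i$ over $\beta\ge0$ and $Z\succeq0$, subject to $Z_{ii}=1$, $\sum_{i,j}Z_{ij}=0$ and $[(\beta_i+\beta_j-1+Z_{ij})K_{ij}]\in\mathcal C$.
2. Draw a vector from $N(0,Z)$ and let $\hat{\mathcal Y}$ be its sign pattern.

**Corollary 5.2.** Let $n$ be even and $\mu_i=1/n$, and let $\mathrm{OPT}$ be the minimum of $R_\tau$ over bisections. For each $\kappa>0$, with probability at least $2/5$, both clusters of $\hat{\mathcal Y}$ have at least $n/5$ points and

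$$R_{\tau/\kappa}(\hat{\mathcal Y})\le4\sqrt{2\,\mathrm{OPT}}+52\sqrt D/\kappa^2.$$

**Corollary 5.3.** Let $\mu_i=1/n$, let $P$ be the symmetric doubly stochastic scaling of $K$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $I-P$. Every labeling with $c$ classes of equal size satisfies

$$R_\tau(\mathcal Y)\ge\frac1{2c}\sum_{k=1}^c\lambda_k.$$

This last bound does not depend on the dimension and needs no change of bandwidth.

## 6 Conclusion

In the Gaussian kernel density model, the generalization error of a clustering is comparable to a sum of learned similarities between its classes. The comparison loses absolute constants and a factor $10D^{1/4}$ in bandwidth. Scalar weights in product or additive form can lose a factor of order $\sqrt{\log n}$. We have no growing lower bound on $\kappa$ for vector weights, and it remains open whether Theorem 4.1 holds with an absolute constant.

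## A Connection to Kernel Density Classification

For disjoint nonempty index sets $A$ and $B$, define

$$\rho_\tau(A,B)=\max\big\{a^\top Kb:\ a,b\ge0,\ \operatorname{supp}a\subseteq A,\ \operatorname{supp}b\subseteq B,\ a^\top Ka=b^\top Kb=1\big\}.$$

Consider weighted kernel density estimates of the two sets with bandwidth $\tau/\sqrt2$, each scaled to unit $L^2$ norm. The least integrated squared error between them is $2-2\rho_\tau$.

Let $R^*_\tau(A,B)$ be the least worst-case error of a randomized test that observes $x_i+\tau G$, for an unknown $i\in A\cup B$, and decides which set contains $i$.

**Theorem A.1.** With $\kappa=10D^{1/4}$,

$$R^*_\tau(A,B)\ge\tfrac14\rho_\tau(A,B)\qquad\text{and}\qquad R^*_{\tau/\kappa}(A,B)\le7\rho_\tau(A,B)^2.$$

## B Proofs

By scaling, we take $\tau=1$ throughout.

### B.1 Proof of Lemma 4.2

Let $\psi_i(z)=(2/\pi)^{d/4}e^{-\|z-x_i\|^2}$ and $g_i(z)=g(2z-x_i)$. The product $\psi_i\psi_j$ is $K_{ij}$ times the density of $N\big(\frac{x_i+x_j}2,\frac14I\big)$. Under this Gaussian law, $2z-x_j$ has law $N(x_i,I)$. Hence

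$$\beta_iK_{ij}=\int\psi_i\psi_j\|g_j-f_i\|^2\,dz.$$

Expanding the squares gives

$$\|g_j-f_i\|^2+\|g_i-f_j\|^2-\|f_i-f_j\|^2=\|g_i-g_j\|^2+2\langle g_i-f_i,g_j-f_j\rangle.$$

The $(i,j)$ entry of the matrix in the lemma is therefore

$$\int\psi_i\psi_j\|g_i-g_j\|^2\,dz+2\int\big\langle\psi_i(g_i-f_i),\psi_j(g_j-f_j)\big\rangle\,dz.$$

The first term is nonnegative and the second is a Gram matrix, so the matrix lies in $\mathcal C$. Its inner product with any nonnegative PSD matrix $Q$ is nonnegative. For admissible $S$ this gives $\frac12\sum S_{ij}\|f_i-f_j\|^2\le\sum\mu_i\beta_i$. Taking $g(x)=\mathbb E[f_J\mid X=x]$ proves (4). ∎

### B.2 Proof of Theorem 4.3

Discard the points with $\pi_i=0$. Let $U=x_J$ with $J\sim\pi$. For $u>0$ put

$$\Delta_u(\pi)=\mathcal D_{1/\sqrt u}(\pi),\qquad q_u(\pi)=\mathbb E\big\|\mathbb E[U\mid\sqrt u\,U+G]\big\|^2.$$

The function $q_u$ is nondecreasing in $u$. Guo et al. (2005) show that the mutual information $I(U;\sqrt uU+G)$ has derivative $\frac12(\mathbb E\|U\|^2-q_u)$. This information also equals $\frac u2\mathbb E\|U\|^2-\Delta_u$, so

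$$\Delta_u=\frac12\int_0^uq_r\,dr\le\frac u2q_u. \tag{5}$$

**Step 1: a formula in terms of couplings.** By symmetric Sinkhorn scaling, there are $a_i>0$ such that

$$\Gamma^u_{ij}=\pi_i\pi_ja_ia_je^{u\langle x_i,x_j\rangle}$$

has both marginals equal to $\pi$. Put $F_u(\pi)=-2\sum_i\pi_i\log a_i$. If $(J,J')$ has any law $\Gamma$ with these marginals, then

$$u\,\mathbb E\langle x_J,x_{J'}\rangle-I(J;J')=F_u(\pi)-\mathrm{KL}(\Gamma\|\Gamma^u). \tag{6}$$

Thus $F_u$ is the maximum of the left side over couplings. It is convex in $u$, and $F_0=0$. The independent coupling shows that $F_u\ge0$.

Jensen's inequality under $\Gamma^u$ gives

$$\log\sum_{i,j}\nu_i\nu_je^{u\langle x_i,x_j\rangle}\ge F_u(\pi)-2\,\mathrm{KL}(\pi\|\nu),$$

with equality when $\nu_i\propto\pi_ia_i$. Hence $F_u=\mathcal F_{1/\sqrt u}$, and we must show $2\Delta_1\le F_1\le\Delta_{9/2}$.

**Step 2: the lower bound.** The matrix $\Gamma^u$ is admissible at bandwidth $1/\sqrt u$ for the masses $\pi$. Applying (4) with $f_i=x_i$ gives

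$$O_u:=\sum_{i,j}\Gamma^u_{ij}\langle x_i,x_j\rangle\ge q_u.$$

By (6), $O_u$ is a subgradient of $F$ at $u$. Hence $F_1=\int_0^1O_u\,du\ge2\Delta_1$. The subgradient inequality at $u=1/2$ also gives, for every prior $\nu$,

$$F_1(\nu)\ge\tfrac12q_{1/2}(\nu). \tag{7}$$

**Step 3: a transport estimate.** Let $w_j(z)=\exp(\langle x_j,z\rangle/\sqrt2-\|x_j\|^2/4)$ and $L_\nu=\sum_j\nu_jw_j$. We claim that for any prior $\nu$ and any real numbers $h_j$,

$$\mathbb E\log\sum_j\nu_je^{h_j}w_j(G)\ge\sum_j\nu_jh_j-\tfrac12F_1(\nu). \tag{8}$$

Let $Z$ have density $L_\nu$ with respect to the standard Gaussian law, so that $\Delta:=\mathbb E\log L_\nu(Z)=\Delta_{1/2}(\nu)$. Write $\nu_j^z=\nu_jw_j(z)/L_\nu(z)$ for the posterior and $m(z)$ for its mean. For all $z$ and $g$, Jensen's inequality under $\nu^z$ gives

$$\log\sum_j\nu_je^{h_j}w_j(g)\ge\log L_\nu(z)+\sum_j\nu_j^zh_j+\frac{\langle m(z),g-z\rangle}{\sqrt2}.$$

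Talagrand's (1996) inequality provides a coupling of $Z$ and $G$ with $\mathbb E\|Z-G\|^2\le2\Delta$. Take expectations under this coupling, using $\mathbb E\nu^Z=\nu$ and $\mathbb E\|m(Z)\|^2=q_{1/2}(\nu)$. By Cauchy–Schwarz, the left side of (8) is at least

$$\sum_j\nu_jh_j+\Delta-\sqrt{q_{1/2}(\nu)\Delta}\ \ge\ \sum_j\nu_jh_j-\tfrac14q_{1/2}(\nu).$$

Now (7) proves (8).

**Step 4: the upper bound.** Let $(J,J')\sim\Gamma^1$, and write $O=O_1$ and $H=I(J;J')$. Then $F_1(\pi)=O-H$. Let $\nu^{(i)}$ be the law of $J'$ given $J=i$.

Extend the pair to a triple so that, given $J=i$, the pair $(J',J'')$ is an optimal self-coupling of $\nu^{(i)}$. Both $J'$ and $J''$ have law $\pi$, and the chain rule gives $I(J';J'')\le H+I(J';J''\mid J)$. Applying (6) to $(J',J'')$ yields

$$\sum_i\pi_iF_1(\nu^{(i)})\le F_1(\pi)+H=O. \tag{9}$$

Since $L_\pi$ is a probability density with respect to the standard Gaussian law, nonnegativity of relative entropy gives

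$$\Delta_{9/2}(\pi)\ge\mathbb E\log L_\pi\big(\tfrac3{\sqrt2}U+G\big).$$

For each $i$,

$$L_\pi\big(\tfrac3{\sqrt2}x_i+g\big)=\sum_j\nu^{(i)}_je^{h_j}w_j(g),\qquad h_j=\tfrac32\langle x_i,x_j\rangle-\log\frac{\nu_j^{(i)}}{\pi_j}.$$

Apply (8), average over $i\sim\pi$, and use (9). The result is

$$\Delta_{9/2}(\pi)\ge\tfrac32O-H-\tfrac12O=F_1(\pi).\qquad∎$$

### B.3 Proof of Theorem A.1

Write $\rho=\rho_1(A,B)$.

**The first inequality.** Let $a,b$ attain $\rho$, and put $S_{ij}=(a_i+b_i)(a_j+b_j)K_{ij}/(2+2\rho)$. Its entries sum to one. It is admissible when its row sums are taken as the masses and points of mass zero are discarded. Its cut between $A$ and $B$ is $\rho/(1+\rho)\ge\rho/2$. By (4) with class indicator vectors, and by (2), the Bayes error for these masses is at least $\rho/4$. Hence so is $R_1^*$.

For the second inequality, put

$$\rho=e^{-\mathcal E},\qquad s=9/2,\qquad T=50\sqrt D.$$

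Then $\kappa^2=2T$. We may assume $\mathcal E>0$.

**Step 1: an inequality for all priors.** Let $\pi^A,\pi^B$ be priors on $A$ and $B$, with means $m^A,m^B$. Write $F^\circ(\pi)$ and $r(\pi)$ for $F_1(\pi)$ and $q_s(\pi)$ computed after centering the points at the mean of $\pi$. Theorem 4.3 and (5) give

$$F^\circ(\pi)\le\tfrac s2\,r(\pi). \tag{10}$$

Let $u_i=x_i-m^A$, and let $a_i$ be the Sinkhorn factors of the centered prior $\pi^A$. The vector with entries $\pi_i^Aa_ie^{\|u_i\|^2/2}$ has unit $K$-norm. Define $v_j$ and $b_j$ likewise on $B$, and put $\delta=m^A-m^B$. By the definition of $\rho$,

$$\rho\ge\sum_{i,j}\pi_i^A\pi_j^Ba_ib_j\exp\big(\langle u_i,v_j\rangle-\langle\delta,u_i-v_j\rangle-\tfrac12\|\delta\|^2\big).$$

Jensen's inequality and (10) now give

$$\mathcal E\le\tfrac s4\big(r(\pi^A)+r(\pi^B)\big)+\tfrac12\|m^A-m^B\|^2. \tag{11}$$

**Step 2: a rough estimate of the point.** For any $T>0$ there is a function $\hat x$ of $x_i+G/\sqrt T$ such that, for every $i$,

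$$\mathbb E\exp\big(T\|\hat x-x_i\|^2/8\big)\le e^D. \tag{12}$$

The observation itself gives the bound $(4/3)^{d/2}\le e^d$. The data point nearest to the observation gives the bound $n$, because it is $x_j$ with probability at most $e^{-T\|x_i-x_j\|^2/8}$.

This settles the case $\mathcal E>D$. Taking point masses in the definition of $\rho$ shows that the two sets are at distance at least $\sqrt{2\mathcal E}$. By (12), choosing the set nearer to $\hat x$ errs with probability at most $e^{D-T\mathcal E/16}\le e^{-2\mathcal E}$. The required observation can be simulated from $x_i+G/\kappa$ by adding noise. From now on assume $\mathcal E\le D$.

**Step 3: observing gradually.** The minimax theorem for tests (Le Cam, 1973) states that the least sum of the two worst-case errors is the supremum, over priors on $A$ and $B$, of the overlap $\int\min(dP_A,dP_B)$ of the resulting mixtures. So fix priors $\pi^A,\pi^B$.

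Let $\xi_t=tU+W_t$, where $W$ is a Brownian motion. Let $P_A$ and $P_B$ be the laws of $\xi$ when $U$ is drawn from the respective priors, and let $\mathcal G_t$ be the filtration of $\xi$. On $\mathcal G_t$, the density of $P_A$ with respect to Wiener measure is

$$L_t^A=\sum_i\pi_i^Ae^{\langle x_i,\xi_t\rangle-t\|x_i\|^2/2}.$$

This depends only on $\xi_t$, and $\xi_{2T}/(2T)$ has the law of $U+G/\kappa$. It therefore suffices to bound the overlap on $\mathcal G_{2T}$.

The normalized summands of $L_t^A$ define a posterior $\pi_t^A$ on every path. Let $m_t^A$ be its mean, $V_t^A$ the trace of its covariance, and $r_t^A=r(\pi_t^A)$. Use the same notation for $B$. Inequality (11) holds for these posteriors at all times. Hence every path lies in at least one of the events

$$E_0=\Big\{\int_T^{2T}\|m_t^A-m_t^B\|^2dt\ge T\mathcal E\Big\},$$

$$E_A=\Big\{\int_T^{2T}r_t^A\,dt\ge\frac{T\mathcal E}s\Big\},\qquad E_B=\Big\{\int_T^{2T}r_t^B\,dt\ge\frac{T\mathcal E}s\Big\}.$$

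**Step 4: the event $E_0$.** Itô's formula gives $dL_t^A=L_t^A\langle m_t^A,d\xi_t\rangle$, and similarly for $B$. With $\bar m_t=(m_t^A+m_t^B)/2$,

$$\sqrt{L_{2T}^AL_{2T}^B}=\exp\Big(\int_0^{2T}\langle\bar m_t,d\xi_t\rangle-\frac12\int_0^{2T}\|\bar m_t\|^2dt\Big)\exp\Big(-\frac18\int_0^{2T}\|m_t^A-m_t^B\|^2dt\Big).$$

The first factor has Wiener expectation one, since $\bar m$ is bounded. The minimum of two densities is at most their geometric mean. So $E_0$ contributes at most $e^{-T\mathcal E/8}\le e^{-2\mathcal E}$ to the overlap.

**Step 5: the events $E_A$ and $E_B$.** Work under $P_A$ and drop the superscript. The process $V_t$ is a nonnegative supermartingale. The increment $\xi_{t+s}-\xi_t$ is a fresh observation of $U$ with signal-to-noise ratio $s$, so

$$r_t=V_t-\mathbb E[V_{t+s}\mid\mathcal G_t].$$

Integrating this identity and cancelling the common part of the two integrals gives, for $u\le2T$,

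$$\mathbb E\Big[\int_u^{2T}r_t\,dt\,\Big|\,\mathcal G_u\Big]\le sV_u. \tag{13}$$

Compute $\hat x$ from $\xi_T/T$. For $t\ge T$ we have $V_t\le\mathbb E[\|U-\hat x\|^2\mid\mathcal G_t]$, and hence

$$e^{TV_t/8}\le\mathbb E\big[e^{T\|U-\hat x\|^2/8}\mid\mathcal G_t\big].$$

Put $v=24D/T$. By (12), Jensen's inequality and Doob's maximal inequality,

$$\mathbb EV_T\le8D/T,\qquad P_A\Big(\sup_{t\ge T}V_t>v\Big)\le e^{-2D}\le e^{-2\mathcal E}. \tag{14}$$

Let $\tilde r_t=r_t\mathbf 1_{V_t\le v}$ and $M=\int_T^{2T}\tilde r_t\,dt$. By (13) and (14), $\mathbb EM\le sv$. For $k\ge2$ write

$$\mathbb EM^k=k!\int_{T<t_1<\dots<t_k<2T}\mathbb E[\tilde r_{t_1}\cdots\tilde r_{t_k}]\,dt_1\cdots dt_k.$$

Integrate the last variable conditionally on $\mathcal G_{t_{k-1}}$. The preceding factor vanishes unless $V_{t_{k-1}}\le v$, so (13) contributes a factor of at most $sv$. Induction gives $\mathbb EM^k\le k!(sv)^k$, and therefore $\mathbb Ee^{M/(2sv)}\le2$. Since $T/(2s^2v)=2500/972>2$,

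$$P_A(E_A)\le e^{-2\mathcal E}+2\exp\Big(-\frac{T\mathcal E}{2s^2v}\Big)\le3e^{-2\mathcal E}.$$

The same bound holds for $P_B(E_B)$. Together with Step 4, the overlap is at most $7e^{-2\mathcal E}=7\rho^2$. ∎

### B.4 Proof of Theorem 4.1

For the upper bounds, apply (4) with $f_i$ the indicator vector of $y_i$. Its left side is $\mathrm{Cut}_S$ and its right side is $\mathrm{Gini}_1$. Then use (2).

For the lower bound, let $\beta$ attain (3). A matrix in $\mathcal C$ has a nonnegative quadratic form on nonnegative vectors, so

$$\sum_{i,j}z_iz_j(\beta_i+\beta_j-2\cdot\mathbf 1_{y_i\ne y_j})K_{ij}\ge0\qquad\text{for all }z\ge0. \tag{15}$$

**Two classes.** For integers $k,l\ge1$ let

$$A_k=\{i:y_i=1,\ \beta_i\le2^{-k}\},\qquad B_l=\{i:y_i=2,\ \beta_i\le2^{-l}\}.$$

Suppose both sets are nonempty, and let $a,b$ attain $\rho=\rho_1(A_k,B_l)$. Substitute $z=2^{k/2}a+2^{l/2}b$ into (15). Each of the two within-class sums is at most $2$. Across the classes, $\beta_i+\beta_j-2\le-1$. Hence $0\le4-2\cdot2^{(k+l)/2}\rho$, that is, $\rho^2\le4\cdot2^{-k-l}$.

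Theorem A.1 gives a test $\phi_{kl}$ at bandwidth $1/\kappa$ whose error is at most $28\cdot2^{-k-l}$ at every point of $A_k\cup B_l$. If either set is empty, a constant test has this property.

Predict class 1 exactly when there is a $k$ such that $\phi_{kl}$ answers 1 for all $l$. At a point of $A_k$, a union bound over $l$ bounds the error by $28\cdot2^{-k}$. At a point of $B_l$, an error requires $\phi_{kl}$ to answer 1 for some $k$, which has probability at most $28\cdot2^{-l}$.

If $0<\beta_i\le1/2$, use the largest level that contains $i$. The error at $i$ is then at most $56\beta_i$. This bound is trivial when $\beta_i>1/2$, and it follows by taking a limit when $\beta_i=0$. Since the kernel classifier is Bayes optimal,

$$R_{1/\kappa}(\mathcal Y)\le56\sum_i\mu_i\beta_i.$$

**Any number of classes.** Send each class independently and uniformly to one of two groups, and call the merged labeling $\mathcal Y'$. Inequality (15) remains true for $\mathcal Y'$. Two distinct classes are separated with probability $1/2$. By (2),

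$$R_{1/\kappa}(\mathcal Y)\le\mathrm{Gini}_{1/\kappa}(\mathcal Y)=2\,\mathbb E\,\mathrm{Gini}_{1/\kappa}(\mathcal Y')\le4\,\mathbb E R_{1/\kappa}(\mathcal Y')\le224\sum_i\mu_i\beta_i.$$

The last sum is the value of (3). ∎

### B.5 Proof of Theorem 4.4

Let $\ell=\sqrt{\log m}\ge1$ and $\delta=1/\kappa\le1$. Two equally likely points at distance $\delta$ have Bayes error $\Pr[N(0,1)>1/2]\ge0.3$ at bandwidth $\delta$.

**Product form.** In $\mathbb R^m$, let the first class be $\{(\ell-\delta/2)e_i\}_{i\le m}$, with weights $a_i$. Let the second class be $\{(\ell+\delta/2)e_i\}_{i\le m}$, with weights $b_i$. The error is at least $0.3$ even when $i$ is revealed, so $R_\delta\ge0.3$.

Every kernel value within the first class is at least $e^{\ell\delta-1/4}/m$. Summing the degree constraints over that class gives

$$\Big(\sum_ia_i\Big)^2\le\frac m2e^{-\ell\delta+1/4}.$$

The diagonal terms of the degree constraints give $b_j\le(2m)^{-1/2}$. Across the classes, the kernel is at most $1$ for equal indices and at most $1/m$ for distinct indices. Thus

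$$\mathrm{Cut}_S\le\frac4{\sqrt{2m}}\sum_ia_i\le2e^{1/8}e^{-\ell\delta/2}\le10e^{-\ell\delta/2}R_\delta.$$

**Additive form.** Put $m$ points at each of $\pm\ell$ and one point at each of $\pm\delta/2$, and label the points by sign. The two central points alone give $R_\delta\ge0.6/n$.

Let $a_\pm$ be the weights of the central points, and let $U_\pm$ be the total weights at $\pm\ell$. Put $k=e^{-(\ell-\delta/2)^2/2}\ge m^{-1/2}$. The degree constraints at the central points give

$$k(ma_\pm+U_\pm)\le1/n.$$

Summing the constraints over the points at $\pm\ell$ gives $2(m-1)U_\pm\le m/n$, so $U_\pm\le1/n$. The kernel between a central point and the opposite end is $ke^{-\ell\delta}$. Between the two ends it is $m^{-2}$. Therefore

$$\begin{aligned}\mathrm{Cut}_S&\le4\sum_\pm\Big(a_\pm+ke^{-\ell\delta}(ma_\pm+U_\pm)+\frac{U_\pm}m\Big)\\&\le\frac8n\big(m^{-1/2}+e^{-\ell\delta}+m^{-1}\big)\le\frac{24}ne^{-\ell\delta/2}\le40e^{-\ell\delta/2}R_\delta.\qquad∎\end{aligned}$$

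### B.6 Proofs for Section 5

**Proof of Theorem 5.1.** Put $T=\kappa^2/2$ and $s=9/2$. Run the observation process of Section B.3 with prior $\mu$, and let $t$ be independent and uniform on $[T,2T]$. Let $\Gamma_t$ be the Sinkhorn coupling at $u=1$ of the centered posterior $\pi_t$, and set $\bar S=\mathbb E\Gamma_t$.

Each $\Gamma_t$ has the form $\alpha_i\alpha_jK_{ij}$ with $\alpha\ge0$, and its row sums are $\pi_t$. Since $\mathbb E\pi_t=\mu$, the matrix $\bar S$ is admissible with row sums $\mu$. Theorem 4.1 gives the upper bound.

Applying (6) to the independent coupling gives $\mathrm{KL}(\pi_t\otimes\pi_t\|\Gamma_t)=F^\circ(\pi_t)$. Inequality (13) and the bound $\mathbb EV_T\le8D/T$ hold for every $T>0$. Together with (10), they give

$$\mathbb EF^\circ(\pi_t)\le\frac{s^2}{2T}\,\mathbb EV_T\le\frac{81D}{T^2}.$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\bar S$ and $\mathbb E[\pi_t\otimes\pi_t]$ is at most $9\sqrt D/(\sqrt2\,T)\le13\sqrt D/\kappa^2$. The cut of the latter matrix is the average of $\mathrm{Gini}_{1/\sqrt t}$ over $t$, which is at least $R_{1/\kappa}$. ∎

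**Proof of Corollary 5.2.** Let $v$ be the optimum of the program. A bisection $y\in\{\pm1\}^n$ gives the candidate $Z=yy^\top$, so (3) and Theorem 4.1 imply $v\le2\,\mathrm{OPT}$. Pairing the matrix constraint with the factor $Q$ of $\bar S$ gives

$$\sum_{i,j}\bar S_{ij}\frac{1-Z_{ij}}2\le v.$$

The rounding separates $i$ and $j$ with probability $\arccos(Z_{ij})/\pi$. This is at least $0.878(1-Z_{ij})/2$ (Goemans and Williamson, 1995). It is at most $\sqrt{(1-Z_{ij})/2}$, since $\theta/\pi\le\sin(\theta/2)$ on $[0,\pi]$. Jensen's inequality and Theorem 5.1 give

$$\mathbb ER_{1/\kappa}(\hat{\mathcal Y})\le\sqrt v+13\sqrt D/\kappa^2.$$

By Markov's inequality, the stated error bound fails with probability at most $1/4$.

If $b$ is the fraction of points in the smaller cluster, then $\mathbb E[2b(1-b)]\ge0.439$. Markov's inequality applied to $\frac12-2b(1-b)$ gives $\Pr[b<1/5]\le0.061/0.18<0.34$. Both conclusions therefore hold with probability at least $2/5$. ∎

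**Proof of Corollary 5.3.** The matrix $S=P/n$ is admissible. If $u_1,\dots,u_c$ are the class indicators scaled to unit length, then

$$\mathrm{Cut}_S(\mathcal Y)=\frac1c\sum_{k=1}^cu_k^\top(I-P)u_k\ge\frac1c\sum_{k=1}^c\lambda_k,$$

because the $u_k$ are orthonormal. Theorem 4.1 bounds the left side by $2R_1(\mathcal Y)$. ∎
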